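# A CRITERION FOR UNIQUENESS OF THE POWER EXPONENTIAL FIT TO DATA FROM OUTSIDE THE FAMILY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The expected log-likelihood of the power exponential family is studied when the data need not belong to the family. The data are assumed to have an even unimodal density and a finite moment of some positive order. In dimension $d\ge2$ they are also assumed isotropic on every sphere, after an affine change of variables. If their radial distribution satisfies a comparison condition with one explicit law, there is at most one stationary point in location, scatter and exponent, and it is the global maximum. The condition holds for even log-concave densities, for elliptical densities $p$ with $p^{-1/d}$ convex, and for all power exponential and Student densities. For bounded data in these classes, existence of the maximum has a sharp threshold $e^{\gamma-1}$, where $\gamma$ is Euler's constant. For the comparison law itself, every exponent is optimal. Examples show that uniqueness can fail without the comparison condition or without symmetry.

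## BACKGROUND

### FIELD

This paper concerns density estimation by maximum likelihood, and specifically the choice of the exponent $\alpha$, or impulsivity, in densities of the type $\exp(-|x|^\alpha)$.

### BACKGROUND DESCRIPTION

Power exponential densities are used when Gaussian densities describe the peak or the tails of the data poorly. Their parameters are found by local iterations, so one needs to know whether a solution of the likelihood equations is the best fit.

S. Basu, C. A. Micchelli and P. A. Olsen address this question in U.S. Patent 6,804,648 (2004); see also their "Power exponential densities for the training and classification of acoustic feature vectors in speech recognition", *J. Comput. Graph. Statist.* 10 (2001). Theorem 1 of the patent states that, for univariate data drawn exactly from a power exponential density, the true parameter is the only local maximum of the expected log-likelihood. The argument printed there stops short of the final estimate it needs. We do not rely on it.

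For a fixed exponent and a known center, uniqueness of the scatter matrix is treated by F. Pascal, L. Bombrun, J.-Y. Tourneret and Y. Berthoumieu, "Parameter estimation for multivariate generalized Gaussian distributions", and by T. Zhang, A. Wiesel and M. S. Greco, "Multivariate generalized Gaussian distribution: convexity and graphical models", both in *IEEE Trans. Signal Process.* 61 (2013). K.-S. Song, "A globally convergent and consistent method for estimating the shape parameter of a generalized Gaussian distribution", *IEEE Trans. Inform. Theory* 52 (2006), obtains a unique root for a different estimating equation, with data from the family.

In practice the family is only an approximation. The target of maximum likelihood is then the member closest to the data in Kullback–Leibler divergence, and the general theory takes its uniqueness as a hypothesis; see H. White, "Maximum likelihood estimation of misspecified models", *Econometrica* 50 (1982). M. Madiman, P. Nayar and T. Tkocz, "Sharp moment-entropy inequalities and capacity bounds for log-concave distributions", arXiv:1811.00345, bound this divergence for symmetric log-concave data at a fixed exponent. We know of no earlier theorem that excludes false stationary points, with the exponent free, over a nonparametric class of data densities.

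## SUMMARY OF THE RESULTS

We replace the three-parameter class of data densities in Basu, Micchelli and Olsen, supra, by infinite-dimensional classes in every dimension. A finite moment of some positive order is assumed throughout.

The main observation is that there is a radial unimodal density $p_*$ which all exponents fit equally well. Theorem 1 turns comparison with $p_*$ into a uniqueness criterion. Theorem 2 deduces that there is at most one stationary point, necessarily the global maximum, in each of the following cases.

* On the line, $p$ is even and $1/p$ is convex. This includes every even log-concave density.
* In $\mathbb R^d$, $p$ is elliptical and $p^{-1/d}$ is convex.
* In $\mathbb R^d$, $p$ is an affine image of $\exp(-h(|x|^2))$, with $h(x)$ and $xh'(x)$ nondecreasing. This case contains the theorem of the patent.
* In $\mathbb R^d$, $p$ is even and log-concave, and either $p$ is isotropic on every sphere or the scatter matrix is prescribed up to scale.

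Theorem 2 also gives conditions for existence. Theorem 3 shows that uniqueness can fail for a mixture of two centered Gaussians and for an asymmetric log-concave density.

## DETAILED DESCRIPTION

Let $X\in\mathbb R^d$ have density $p$. Write $\omega_d$ for the volume of the unit ball $D$, and $|x|_P=(x^tPx)^{1/2}$ for positive definite $P$. The model is

$$f(x|\theta)=\frac{\sqrt{\det P}}{\omega_d\,\Gamma(1+d/\alpha)}\exp\left(-|x-\mu|_P^\alpha\right),\qquad \theta=(\mu,P,\alpha),\quad\alpha>0 .$$

Its covariance is $P^{-1}$ times a smooth positive function of $\alpha$, so using $P$ in place of the covariance does not affect stationary points. The expected log-likelihood is

$$H(\mu,P,\alpha)=\tfrac12\log\det P-\log\omega_d-\log\Gamma(1+d/\alpha)-E|X-\mu|_P^\alpha. \tag{1}$$

We always assume that $\bar\alpha=\sup\{\alpha:E|X|^\alpha<\infty\}$ is positive. For $\alpha>\bar\alpha$ we have $H=-\infty$.

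Since $H$ need not be differentiable in $\mu$, we use a broad definition. A point $\theta$ with $\alpha<\bar\alpha$ is *stationary* if no smooth curve with $\theta(0)=\theta$ satisfies

$$\liminf_{s\downarrow0}\frac{H(\theta(s))-H(\theta)}{s}>0.$$

This includes all local maxima with $\alpha<\bar\alpha$ and all points where $H$ is differentiable with zero gradient.

Two conditions on the data will be used.

**(U)** The density $p$ is even, and the sets $\{p>y\}$ are convex.

**(B)** The data are isotropic on every sphere: $E\big[XX^t\,\big|\,|X|\big]=|X|^2I/d$.

Condition (B) is automatic for $d=1$. It holds whenever $p$ is invariant under a group of orthogonal maps with no nontrivial invariant subspace, because the eigenspaces of the conditional expectation are invariant. Examples are radial densities, vectors with independent identically distributed symmetric coordinates, and uniform densities on $\ell_q$ balls. The model is affine invariant, so results for it pass to invertible affine images of $X$.

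### Maximum Log-likelihood

We treat location, scatter, scale and exponent in that order. The first lemma is a strict form of the inequality of T. W. Anderson, *Proc. Amer. Math. Soc.* 6 (1955).

**Lemma 1** Assume (U) and $E|X|^\alpha<\infty$. If $\mu\ne0$, there is $c>0$ such that

$$H(s\mu,P,\alpha)\ge H(\mu,P,\alpha)+c(1-s),\qquad 0\le s\le1 .$$

Proof: Linear maps preserve (U), so we may take $P=I$. Put $K_y=\{p>y\}$ and

$$V(s)=V_{y,r}(s)=\operatorname{vol}\big(K_y\cap(s\mu+rD)\big),\qquad y,r>0.$$

This function is even, and it is log-concave by the Brunn–Minkowski inequality. Hence $V(0)\ge V(1)$. Set $W=V(1)\log(V(0)/V(1))\ge0$, with $W=0$ if $V(1)=0$. From $V(s)\ge V(0)^{1-s}V(1)^s$ and $e^z\ge1+z$ we get $V(s)-V(1)\ge(1-s)W$. Therefore

$$E|X-\mu|^\alpha-E|X-s\mu|^\alpha=\iint\alpha r^{\alpha-1}\big(V(s)-V(1)\big)\,dy\,dr\ge(1-s)\iint\alpha r^{\alpha-1}W\,dy\,dr .$$

It remains to show that the last integral is positive. For small $y$, the convex set $K_y$ has finite positive volume. It is therefore bounded and, being symmetric, has $0$ in its interior. Let $r_0$ and $r_1$ be the suprema of $|x|$ and $|x-\mu|$ on $K_y$. Symmetry gives $r_1^2\ge r_0^2+|\mu|^2$. On the nonempty interval $\max(r_0,|\mu|)<r<r_1$ we have $0<V(1)<\operatorname{vol}K_y=V(0)$, so $W>0$. ∎

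The next proof uses convexity along matrix exponentials, as in Zhang, Wiesel and Greco, supra.

**Lemma 2** Assume (B) and $E|X|^\alpha<\infty$. Let $P=\lambda e^A$, where $\lambda>0$ and $A\ne0$ is symmetric with trace zero. There is $c>0$ such that

$$H(0,\lambda e^{sA},\alpha)\ge H(0,P,\alpha)+c(1-s),\qquad 0\le s\le1 .$$

Proof: The determinant is constant along the path. The function $m(s)=E(X^te^{sA}X)^{\alpha/2}$ is convex, since its integrand is log-convex. Thus it suffices to prove $m(1)>m(0)$. With $\xi=X/|X|$, Jensen's inequality gives

$$(\xi^te^A\xi)^{\alpha/2}\ge\exp\left(\tfrac\alpha2\xi^tA\xi\right)\ge1+\tfrac\alpha2\xi^tA\xi .$$

The second inequality is strict almost surely, because $X$ has a density. Multiply by $|X|^\alpha$ and take expectations. The term containing $\xi^tA\xi$ vanishes by (B). ∎

For the remaining two parameters, put $a=\alpha/d$, $\bar a=\bar\alpha/d$, $T=d\log|X|$, and

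$$M(a)=Ee^{aT}=E|X|^\alpha,\qquad M_*(a)=\frac1{e\,a\,\Gamma(1+1/a)^a},\qquad J(a)=\frac1a\log\frac{M(a)}{M_*(a)} . \tag{2}$$

**Lemma 3** Suppose $M(a)<\infty$. The function $\lambda\mapsto H(0,\lambda I,\alpha)$ has exactly one critical point, $\lambda(\alpha)=(aM(a))^{-2/\alpha}$. It is the global maximum, with value $-\log\omega_d-J(a)$.

Proof: In terms of $z=\lambda^{\alpha/2}$, the function equals $a^{-1}\log z-zM(a)-\log\omega_d-\log\Gamma(1+1/a)$. It is strictly concave in $z$, and its derivative vanishes at $z=1/(aM(a))$. ∎

Under (U) and (B), the three lemmas give

$$H(\mu,P,\alpha)\le-\log\omega_d-J(\alpha/d), \tag{3}$$

with equality (at finite values) exactly on the curve $C=\{(0,\lambda(\alpha)I,\alpha)\}$. They also show that every stationary point and every local maximum lies on $C$. By (3), a point of $C$ with $\alpha<\bar\alpha$ is stationary if and only if $J'(\alpha/d)=0$.

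We now show that $M_*$ is itself the moment function of a unimodal density. That $M_*$ is a Stieltjes transform follows from work of H. Alzer and C. Berg; see Remark 1.4 in C. Berg, "Integral representation of some functions related to the Gamma function", *Mediterr. J. Math.* 1 (2004), which also contains a formula equivalent to (6) below. We need the support of the representing measure as well. We therefore give a proof, using the interlacing argument familiar from F. W. Steutel's work on mixtures of exponential distributions.

**Lemma 4** There is a probability measure $\rho$ on $(0,1]$, not a point mass, such that

$$M_*(a)=\int\frac{\beta}{a+\beta}\,d\rho(\beta)\quad(a>0),\qquad \int\beta\,d\rho(\beta)=e^{\gamma-1}. \tag{4}$$

Proof: Stirling's formula and the Taylor series of $\log\Gamma$ at $1$ give

$$\begin{aligned}-a^{-1}\log M_*(a)&=\tfrac12\log(2\pi/a)+o(1), && a\to0,\\ aM_*(a)&=e^{\gamma-1}\Big(1-\frac{\pi^2}{12a}+O(a^{-2})\Big), && a\to\infty.\end{aligned} \tag{5}$$

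Let $\{y\}$ denote the fractional part. For $u>0$ and an integer $n\geq1$,

$$\int_0^n\{y\}\Big(\frac1y-\frac1{y+u}\Big)dy=u\log\Big(1+\frac nu\Big)+n\log\Big(1+\frac un\Big)-\sum_{j=1}^n\log\Big(1+\frac uj\Big).$$

Since $\prod_{j\le n}(1+u/j)\sim n^u/\Gamma(1+u)$, the right side tends to $\log\Gamma(1+u)+u-u\log u=-u\log M_*(1/u)$. Take $u=1/a$, integrate over $0<y<1$ explicitly, and substitute $x=1/y$ in the rest. This yields

$$M_*(a)=\frac1{1+a}\exp\Big(-\int_0^1\frac a{a+x}\{1/x\}\,dx\Big). \tag{6}$$

We have $0<\{1/x\}<1/x$ almost everywhere on $(0,1)$. For $1\le j<n$ we can therefore choose an interval $[b_j,c_j]$ inside $(j/n,(j+1)/n)$ with

$$\int_{b_j}^{c_j}\frac{dx}x=\int_{j/n}^{(j+1)/n}\{1/x\}\,dx .$$

The restriction of $dx/x$ to these intervals converges weakly to $\{1/x\}dx$ on $[0,1]$. Hence $M_*$ is the pointwise limit of

$$R_n(a)=\frac1{1+a}\prod_{j=1}^{n-1}\frac{b_j(a+c_j)}{c_j(a+b_j)} .$$

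The zeros and poles interlace, since $b_1<c_1<b_2<\dots<c_{n-1}<1$, so all residues are positive. Also $R_n(\infty)=0$ and $R_n(0)=1$. Partial fractions now give $R_n(a)=\int\beta(a+\beta)^{-1}d\rho_n(\beta)$ for a probability measure $\rho_n$ on $[0,1]$.

A subsequential weak limit $\rho$ satisfies the first identity in (4). It has no atom at $0$, because $M_*(0+)=1$. The first line of (5) excludes a point mass, and the second gives the mean. ∎

Define the *critical density*

$$p_*(x)=\frac1{\omega_d}\int\beta\,|x|^{d(\beta-1)}\,d\rho(\beta)\quad\text{for }|x|<1,\qquad p_*(x)=0\quad\text{otherwise}. \tag{7}$$

It is radial, and it decreases in $|x|$ because $\beta\le1$. Thus it satisfies (U) and (B). Under $p_*$, the variable $T$ has distribution function

$$F_*(t)=\int e^{\beta t}\,d\rho(\beta)\quad(t<0),\qquad F_*(t)=1\quad(t\ge0),$$

and $Ee^{aT}=M_*(a)$ by (4). In other words, $J\equiv0$ for this density.

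For general data satisfying (U), let $F(t)=\Pr(T\le t)$ and $\tau=\operatorname{ess\,sup}T\le\infty$. The set $\{p>0\}$ is convex and symmetric with nonempty interior. So $F$ is continuous and increases strictly from $0$ to $1$ on $(-\infty,\tau)$. We compare $F$ with $F_*$ through the shift function of K. Doksum, *Ann. Statist.* 2 (1974):

$$\Delta(t)=F^{-1}(F_*(t))-t,\qquad t<0 .$$

Our third condition says that $\Delta$ has at most one valley.

**(V)** The function $\Delta$ is not constant, and each set $\{\Delta<c\}$ is an interval, possibly empty.

The next proof counts sign changes, a method used systematically by S. Karlin and A. Novikoff, "Generalized convex inequalities", *Pacific J. Math.* 13 (1963).

**Lemma 5** Assume (U) and (V). If $0<a_0<\bar a$ and $J'(a_0)=0$, then $J''(a_0)>0$. If $\Delta$ is strictly decreasing, $J$ has no critical point.

Proof: Suppose $J'(a_0)=0$. Put $c=J(a_0)$ and $\delta(t)=F_*(t)-F(t+c)$. For $t<0$, the sign of $\delta(t)$ is that of $\Delta(t)-c$. For $t\ge0$ we have $\delta(t)\ge0$. By (V), the continuous function $\delta$ is not identically zero, and $\{\delta<0\}$ is an open interval contained in $(-\infty,0)$.

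The identity $Ee^{aT}=a\int e^{at}\Pr(T>t)\,dt$ gives

$$N(a):=\int_{\mathbb R}e^{at}\delta(t)\,dt=\frac{e^{-ac}M(a)-M_*(a)}a=\frac{M_*(a)}a\Big(e^{a(J(a)-c)}-1\Big). \tag{8}$$

The integral converges absolutely on $(0,\bar a)$ and may be differentiated there. The last expression shows that $N(a_0)=N'(a_0)=0$ and $N''(a_0)=M_*(a_0)J''(a_0)$. In particular,

$$\int l(t)\,e^{a_0t}\delta(t)\,dt=0\quad\text{for every affine function }l. \tag{9}$$

Taking $l=1$ shows that $\{\delta<0\}=(t_1,t_2)$ is nonempty. If $t_1=-\infty$, then $(t-t_2)\delta(t)\ge0$ everywhere, contrary to (9). So both endpoints are finite, and $(t-t_1)(t-t_2)\delta(t)\ge0$. By (9) again,

$$N''(a_0)=\int(t-t_1)(t-t_2)\,e^{a_0t}\delta(t)\,dt>0 .$$

This proves the first assertion.

If $\Delta$ is strictly decreasing, then $t_2=0$ and $\tau=\Delta(0-)<c$. Hence $\delta$ vanishes on $[0,\infty)$, and $(t_1-t)\delta(t)\ge0$ everywhere. This contradicts (9), so no such $a_0$ exists. ∎

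**Theorem 1** Let $d\ge1$ and $\bar\alpha>0$, and assume (U), (B) and (V). Then $H(\mu,P,\alpha)$ has at most one stationary point. If it exists, it has the form $(0,\lambda(\alpha_0)I,\alpha_0)$, it is the global maximum, and there is no other local maximum. In that case the profile $\max_{\mu,P}H$ has positive derivative on $(0,\alpha_0)$, negative derivative on $(\alpha_0,\bar\alpha)$, and negative second derivative at $\alpha_0$.

If $P$ is restricted to multiples of $I$, the same conclusions hold without (B).

Proof: Stationary points correspond to critical points of $J$, as noted after (3). By Lemma 5, each of these is a strict local minimum of $J$. Between two such minima there would be a local maximum, which the lemma excludes. So there is at most one critical point $a_0$, and $J'$ is negative to its left and positive to its right.

If $\bar a<\infty$ and $M(\bar a)<\infty$, then $J$ is continuous at $\bar a$, and its strict increase extends to that endpoint. The conclusions now follow from (3) and the fact that all local maxima lie on $C$. Condition (B) was used only in Lemma 2, which is not needed when $P=\lambda I$. ∎

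### Densities Satisfying the Criterion

To verify (V) we need no further information about $\rho$. It will be enough that $F$ is log-concave.

**Lemma 6** Each of the following hypotheses implies (U) and the log-concavity of $F$.

(a) $p(x)=\exp(-h(|x|^2))$, where $h$ is nondecreasing and $h(e^s)$ is convex in $s$. For differentiable $h$, the latter means that $xh'(x)$ is nondecreasing.

(b) $p$ is radial and $p^{-1/d}$ is convex, the value $+\infty$ being allowed.

(c) $p$ is even and log-concave.

Proof: Condition (U) is immediate in all three cases.

For (c) we use Corollary 2 of D. Cordero-Erausquin and L. Rotem, "Improved log-concavity for rotationally invariant measures of symmetric convex sets", *Ann. Probab.* 51 (2023), arXiv:2111.05110. It states that $t\mapsto\nu(e^t\mathcal E)$ is log-concave for every even log-concave measure $\nu$ on $\mathbb R^d$ and every centered ellipsoid $\mathcal E$. Here $F(t)=\Pr(X\in e^{t/d}D)$.

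In cases (a) and (b), $T$ has a positive continuous density $g$ on $(-\infty,\tau)$, and we must show that $F/g$ is nondecreasing there. This holds on any half-line $(-\infty,t_0)$ on which $g$ is log-concave, because

$$\frac{F(t)}{g(t)}=\int_0^\infty\frac{g(t-s)}{g(t)}\,ds$$

and the integrand is then nondecreasing in $t$. It also holds on any interval where $g$ is nonincreasing.

In case (a), $g(t)=\omega_d\exp(t-h(e^{2t/d}))$ is log-concave everywhere.

In case (b), write $p(x)^{-1/d}=\psi(|x|)$, with $\psi$ convex and nondecreasing. Then $g(t)=\omega_d(r/\psi(r))^d$, where $r=e^{t/d}$. The intercept $\psi(r)-r\psi'_+(r)$ of the supporting line at $r$ is nonincreasing in $r$. On the initial interval where it is nonnegative, $\psi(r)/r$ is a supremum of functions $k_1e^{-t/d}+k_2$ with $k_1,k_2\ge0$. These are log-convex in $t$, so $g$ is log-concave there. Where the intercept is negative, $\psi(r)/r$ increases, so $g$ decreases. ∎

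**Theorem 2** Assume $\bar\alpha>0$, (U) and (B), and suppose that $F$ is log-concave. For instance, $p$ may satisfy (a), or (b), or both (c) and (B). Then the conclusions of Theorem 1 hold. Moreover:

(i) If $X$ is unbounded, and either $\bar\alpha=\infty$ or $E|X|^{\bar\alpha}=\infty$, there is exactly one stationary point.

(ii) If $X$ is bounded, a stationary point exists if and only if the left derivative $\ell=F'(\tau-)$ satisfies

$$\ell<e^{\gamma-1}=0.655\ldots \tag{10}$$

Otherwise $\max_{\mu,P}H$ is strictly increasing in $\alpha$.

If $P$ is restricted to multiples of $I$, all of this holds without (B).

Proof: The function $G=\log F$ is concave and strictly increasing on $(-\infty,\tau)$, so $G^{-1}$ is convex and strictly increasing. The function $\log F_*$ is strictly convex on $(-\infty,0)$, because $\rho$ is not a point mass. Therefore

$$\Delta(t)=G^{-1}(\log F_*(t))-t$$

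is strictly convex, and (V) holds.

Log-concavity makes $F$ decay at least exponentially at $-\infty$, so $ET$ is finite. By Jensen's inequality and (5),

$$J(a)\ge ET-a^{-1}\log M_*(a)\to\infty\qquad(a\to0).$$

In case (i), $J(a)\ge a^{-1}\log M(a)\to\infty$ as $a\uparrow\bar a$. Thus $J$ has an interior minimum.

In case (ii), suppose first that $\ell\ge e^{\gamma-1}$. By (4), $\Delta'(0-)=e^{\gamma-1}/\ell-1\le0$. Strict convexity then makes $\Delta$ strictly decreasing, and $J$ has no critical point by Lemma 5. As $J(0+)=\infty$, the function $J$ is strictly decreasing.

Suppose instead that $\ell<e^{\gamma-1}$. Since $1-F(\tau-s)=\ell s+o(s)$,

$$a\,e^{-a\tau}M(a)=a^2\int_0^\infty e^{-as}\big(1-F(\tau-s)\big)\,ds\to\ell\qquad(a\to\infty).$$

Comparison with (5) gives $J(a)<\tau$ for large $a$. But $a^{-1}\log M(a)\to\tau$ and $a^{-1}\log M_*(a)\to0$, so $J(a)\to\tau$. Again $J$ has an interior minimum. ∎

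For a radial density, $\ell$ is the volume of the support times the limit of $p$ at its boundary. For an even log-concave density with support $[-L,L]$, condition (10) thus reads $2L\,p(L-)<e^{\gamma-1}$.

Up to an affine map, all power exponential and Student densities satisfy (a) and (i). For power exponential data, Jensen's inequality identifies the global maximum with the true parameter. The case $d=1$ of this statement gives Theorem 1 of Basu, Micchelli and Olsen, supra.

Hypothesis (c) is preserved by linear maps. The last sentence of Theorem 2 therefore applies, after a change of variables, to every even log-concave density in every dimension when $P$ is prescribed up to a scalar factor.

### Examples of Nonuniqueness

**Theorem 3** Statements (i)–(iii) hold in every dimension, and the densities in them satisfy (U) and (B).

(i) For $p=p_*$, every $\alpha>0$ is the exponent of a global maximum of $H$.

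(ii) For every $k$ there are radial densities, differing from $p_*$ by an arbitrarily small amount in the uniform norm, for which $H$ has at least $k$ local maxima.

(iii) There is a mixture of two centered spherical Gaussians for which $H$ has at least two local maxima.

(iv) On the line there is a smooth positive log-concave density, necessarily asymmetric, for which $H$ has a local maximum that is not global.

Proof: In (i)–(iii), inequality (3) shows that each local minimum of $J$ gives a local maximum of $H$. Part (i) is the identity $J\equiv0$.

(ii) Fix $0<a_1<\dots<a_{2k+1}$. The functions $1,e^{a_1t},\dots,e^{a_{2k+1}t}$ are linearly independent on $(-2,-1)$. Hence there is $\chi\in C_c^\infty(-2,-1)$ with

$$\int\chi(t)\,dt=0,\qquad\int e^{a_jt}\chi(t)\,dt=(-1)^{j+1}.$$

Set $p(x)=p_*(x)+\varepsilon\,\omega_d^{-1}|x|^{-d}\chi(d\log|x|)$. The radial derivative of $p_*$ is continuous and strictly negative on $0<|x|<1$. So for small $\varepsilon>0$, $p$ is a radially decreasing density. It has $M(a_j)=M_*(a_j)+(-1)^{j+1}\varepsilon$. The signs of $J(a_j)$ are therefore $+,-,+,\dots,+$, which gives $k$ local minima.

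(iii) Let $J_Z$ be the function (2) for a standard Gaussian vector. It has its unique minimum at $a_3=2/d$, tends to infinity at both ends, and is $O(\log(1/a))$ as $a\to0$. For the mixture $(1-q)N(0,I)+qN(0,\varepsilon^2I)$, the function (2) is

$$J_\varepsilon(a)=J_Z(a)+a^{-1}\log(1-q+q\varepsilon^{ad}).$$

Let $J_0$ be this expression at $\varepsilon=0$. Fix $a_2\in(0,a_3)$, and take $q>0$ so small that $J_0(a_2)>J_0(a_3)$. Since $J_0(0+)=-\infty$, there is $a_1<a_2$ with $J_0(a_1)<J_0(a_2)$. Both inequalities persist for small $\varepsilon>0$. Also $J_\varepsilon\ge J_Z+d\log\varepsilon$ tends to infinity at both ends. Hence $J_\varepsilon$ has a local minimum on each side of $a_2$.

(iv) Here $a=\alpha$. For a random variable $Y$ put

$$J_Y(\alpha)=\frac1\alpha\log\frac{\min_\mu E|Y-\mu|^\alpha}{M_*(\alpha)} .$$

By Lemma 3, the profile $\max_{\mu,P}H$ for the data $Y$ is $-\log2-J_Y(\alpha)$.

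Let $Y$ have density $\frac12\kappa(b)e^{bx}$ on $[-1,1]$, where $b>0$ and $\kappa(b)=b/\sinh b$. The minimizing $\mu$ lies in $[-1,1]$. Uniformly for $0\le L\le2$, as $\alpha\to\infty$,

$$\int_0^Lr^\alpha e^{\pm br}dr=\frac{L^{\alpha+1}e^{\pm bL}}{\alpha+1}\Big(1\mp\frac{bL}\alpha+O(\alpha^{-2})\Big).$$

Splitting the expectation at $\mu$ gives, uniformly for $|\mu|\le1$,

$$E|Y-\mu|^\alpha=\frac{\kappa(b)}{2(\alpha+1)}\sum_\pm e^{\pm b}(1\mp\mu)^{\alpha+1}\Big(1\mp\frac{b(1\mp\mu)}\alpha+O(\alpha^{-2})\Big). \tag{11}$$

At $\mu=b/(\alpha+1)$ this becomes

$$\alpha E|Y-\mu|^\alpha=\kappa(b)\Big(1-\frac{1+b^2/2}\alpha+O(\alpha^{-2})\Big). \tag{12}$$

At the minimizing $\mu$, the sum in (11) is therefore bounded, which forces $\mu=O(1/\alpha)$. By the arithmetic-geometric mean inequality, that sum is at least $(2-o(1))(1-\mu^2)^{(\alpha+1)/2}=2-o(1)$. Together with (5) and (12), this proves

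$$\alpha J_Y(\alpha)\to\log\big(\kappa(b)/e^{\gamma-1}\big)\qquad(\alpha\to\infty). \tag{13}$$

The function $\kappa$ decreases from $1$ to $0$. Define $b_*$ by $\kappa(b_*)=e^{\gamma-1}$. Since $1+b_*^2/2>\pi^2/12$, formulas (5) and (12) give some $\alpha_1>1$ with $J_Y(\alpha_1)<0$ when $b=b_*$. By continuity, we can fix $b<b_*$ for which this inequality still holds. The limit in (13) is now positive. So there are $\alpha_3>\alpha_2>\alpha_1$ with

$$J_Y(\alpha_1)<0,\qquad J_Y>0\ \text{ on }[\alpha_2,\infty),\qquad J_Y(\alpha_3)<J_Y(\alpha_2). \tag{14}$$

Let $X=Y+\varepsilon Z$, with $Z$ an independent standard Gaussian variable. Its density is smooth, positive and log-concave. For $\alpha\ge1$, convexity and the triangle inequality give

$$\max\big(\|Y-\mu\|_\alpha,\ \varepsilon\|Z\|_\alpha\big)\le\|X-\mu\|_\alpha\le\|Y-\mu\|_\alpha+\varepsilon\|Z\|_\alpha .$$

Thus for small $\varepsilon>0$ the continuous function $J_X$ also satisfies (14), and $J_X(\alpha)\to\infty$ as $\alpha\to\infty$. It has a local minimum in $(\alpha_2,\infty)$ with a positive value, whereas $J_X(\alpha_1)<0$. The corresponding local maximum of $H$ is not global. ∎

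Part (i) shows that (V) cannot be relaxed to admit constant $\Delta$. Part (iv) shows that evenness cannot be dropped from (c).

### Maximum Likelihood Estimation

The strict curvature in Theorem 1 transfers uniqueness of the exponent to large samples. We keep $\alpha$ in a compact interval. Basu, Micchelli and Olsen, supra, show that the sample likelihood is unbounded as $\alpha\to0$ when $\mu$ is a data point.

Let $x_1,x_2,\dots$ be independent samples from $p$. Let $(\mu_N,P_N)$ be any estimates that converge almost surely to $(0,I)$, and put

$$L_N(\alpha)=\max_{\lambda>0}\frac1N\sum_{i=1}^N\log f(x_i\,|\,\mu_N,\lambda P_N,\alpha).$$

**Corollary** Under the hypotheses of Theorem 1, suppose that the stationary point exists, and let $0<\alpha_1<\alpha_0<\alpha_2<\bar\alpha$. Almost surely, for all large $N$, $L_N$ has exactly one critical point in $[\alpha_1,\alpha_2]$. This point maximizes $L_N$ on the interval and converges to $\alpha_0$.

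Proof: By the computation in Lemma 3, $L_N$ equals $-a^{-1}\log(M_N(a)/M_*(a))$ plus a constant, where

$$M_N(a)=\frac1N\sum_{i=1}^N|x_i-\mu_N|_{P_N}^{ad}.$$

For each $\eta\in(0,1)$ and large $N$, the number $|x-\mu_N|_{P_N}$ lies between $((1-\eta)|x|-\eta)_+$ and $(1+\eta)|x|+\eta$ for all $x$. The strong law, followed by $\eta\to0$, shows that almost surely $M_N(a)\to M(a)$ at all rational $a\in(0,\bar a)$.

The functions $M_N$ are analytic in the strip $0<\operatorname{Re}a<\bar a$. They are locally bounded there, since $|M_N(a)|\le1+M_N(a')$ for $\operatorname{Re}a\le a'$. By Vitali's theorem they converge locally uniformly, with all derivatives.

Consequently, for large $N$, $L_N''<0$ on a fixed small neighborhood of $\alpha_0$. Outside any given neighborhood of $\alpha_0$ in $[\alpha_1,\alpha_2]$, the derivative $L_N'$ eventually has the sign of $\alpha_0-\alpha$. The assertions follow. ∎

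### Conclusion

Uniqueness of the power exponential fit does not require the model to be correct. For even unimodal data that are isotropic on spheres, it follows from comparison with the critical density $p_*$, and log-concavity of the distribution function of $\log|X|$ is enough for that comparison.

Two limitations remain. Condition (V) is sufficient, and we do not claim that it is necessary. For $d\ge2$, we have not decided whether (B) can be omitted for even log-concave data when the whole scatter matrix is estimated.
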